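# Rational Trajectories and Value Iteration in Constrained Linear Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time infinite horizon control of a linear system under arbitrary polyhedral constraints, with a stage cost that is the sum of a convex quadratic and a convex piecewise linear function. We make no assumption of controllability, stabilizability, boundedness, or strict feasibility. We show that every trajectory of finite cost can be approximated, together with its cost, by exactly feasible outputs of finite-dimensional autonomous linear systems. We also show that value iteration always converges from the zero function. As a result, the optimal cost can be computed to any accuracy throughout the relative interior of its domain, and the maximal controlled invariant set can be computed with certified error.

## I. Introduction

We consider the system
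$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m,\tag{1}$$
with cost per stage
$$g(x,u)=g_0(x,u)+\|q(x,u)\|^2.\tag{2}$$
Here $q$ is an affine map, and $g_0$ takes values in $[0,\infty]$ and has a polyhedral epigraph. The infinite values of $g_0$ express polyhedral constraints on $(x,u)$.

A *trajectory* is a sequence $\{x_k,u_k\}$ satisfying Eq. (1), and its cost is $\sum_kg(x_k,u_k)$. We denote by $J^*(x)$ the infimum of the costs of trajectories starting at $x$, and by $X_f$ the convex set where $J^*$ is finite. The function $J^*$ solves Bellman's equation
$$J(x)=\inf_u\{g(x,u)+J(Ax+Bu)\},\tag{3}$$
and value iteration (VI for short) is the recursion
$$J_{k+1}(x)=\inf_u\{g(x,u)+J_k(Ax+Bu)\}.\tag{4}$$

Bertsekas [3] showed how to bracket $J^*$ in general deterministic problems with nonnegative cost. VI converges from above if trajectories that reach a cost-free absorbing set in finite time are nearly optimal. It converges from below if certain level sets in the control space are compact. The two bounds together determine $J^*$ to any accuracy. However, both hypotheses can fail for problem (1)-(2). Compactness fails when there are unbounded cost-free controls, and termination can fail even in one dimension.

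**Example 1 (Failure of Termination).** Let $x_{k+1}=x_k/2+u_k$, with cost $x^2+u^2$ and constraint $u\ge0$. For $x>0$ we have $J^*(x)=4x^2/3$, but the origin cannot be reached. VI started from the indicator function of the origin stays infinite at every $x>0$.

In higher dimensions, feasible trajectories may have to oscillate forever, or to grow in some coordinates while decaying in others. We ask whether one finitely describable class of trajectories is nearly optimal in *every* problem of the form (1)-(2).

Call a sequence *rational* if its generating function is rational. Equivalently, it is the output of a finite-dimensional autonomous linear system. Let $\hat J(x)$ be the infimum of the costs of rational trajectories starting at $x$. Let $\mathcal J$ be the set of functions $J:\mathbb R^n\to[0,\infty]$ such that $J(x_k)\to0$ along every rational trajectory of finite cost. It contains $0$, $J^*$, and $\hat J$. We write ri for relative interior. The next three propositions are our main results, and they assume nothing beyond Eqs. (1)-(2).

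**Proposition 1 (Approximation by Rational Trajectories).**

(a) Every trajectory of finite cost is a limit of rational trajectories, in the sense that the states and controls converge at each stage and the costs converge.

(b) $J^*$ is the lower semicontinuous closure of $\hat J$, and $\hat J=J^*$ on $\operatorname{ri}X_f$.

**Proposition 2 (Convergence of VI).**

(a) Starting from $J_0\equiv0$, we have $J_k\uparrow J^*$. Moreover, $J^*$ is lower semicontinuous, and there is an optimal trajectory from every $x\in X_f$.

(b) Starting from any $J_0\in\mathcal J$, we have $J_k(x)\to J^*(x)$ for all $x\in\operatorname{ri}X_f$ and all $x\notin X_f$. The only lower semicontinuous solution of Bellman's equation in $\mathcal J$ is $J^*$.

**Proposition 3 (Computability).** Let the problem data have entries in $\mathbb Q$.

(a) There is an algorithm that, given the data, a state $x\in\mathbb Q^n\cap\operatorname{ri}X_f$, and $\epsilon>0$, returns a number $\beta\le J^*(x)$ and a rational trajectory from $x$ of cost at most $\beta+\epsilon$.

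(b) There is an algorithm that, whenever $X_f$ is nonempty, computes to any accuracy the distance from a given point of $\mathbb Q^{n+1}$ to the epigraph of $J^*$.

The restriction to the relative interior is necessary in Props. 1(b) and 2(b).

**Example 2 (Counterexample on the Boundary).** Let the state be $(a,b,y)$. At each stage the pair $(a,b)$ is rotated by a fixed irrational multiple of $\pi$, and $y_{k+1}=2(y_k-u_k)$. Let $g$ be the indicator function of the constraints $u\ge a$, $u\ge0$, $y\ge0$. Then $X_f$ is the set where
$$y_0\ge\sum_k2^{-k}\max\{a_k,0\}.$$
If equality holds and $(a_0,b_0)\ne0$, the only feasible control is $u_k=\max\{a_k,0\}$. Its zero set is infinite but contains no infinite arithmetic progression, so it is not rational, by the Skolem-Mahler-Lech theorem. At such states $J^*=0$ and $\hat J=\infty$. Since $\hat J$ also solves Eq. (3), there are two solutions in $\mathcal J$.

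Section II reviews related work, Section III contains the proofs, and Section IV discusses special cases and limitations.

## II. Background

The theory of nonnegative cost problems goes back to Strauch [17]. In general, VI from zero may converge to a function smaller than $J^*$, even in deterministic problems (see [3], Example 2). Restricted optimization over terminating and over stable policies, whose optimal costs may exceed $J^*$, is studied in [4].

For constrained linear-quadratic problems, the standard theory assumes stabilizability and that the origin is interior to the constraint set [6], [16]. Control constraints that are active at the steady state are treated in [12]. Finite horizon approximations of infinite horizon linear programs have been analyzed under conditions that control the growth of solutions; see, e.g., [7].

When $g$ is an indicator function, $X_f$ is the maximal controlled invariant set, and VI is the reachability algorithm of [2]. The classical inner approximations require an interior equilibrium or a contractive set (see [5] and the review in [15]). Rungger and Tabuada [15] treat controllable systems with compact constraints, allowing disturbances, by slightly relaxing or tightening the constraints. The closest predecessor of Prop. 1 that we know is the work of Anevlavis, Liu, Ozay, and Tabuada [1]. They show that eventually periodic inputs approximate the maximal set when the constraint set is a bounded polytope and $A$ can be made nilpotent by feedback. We remove both hypotheses and include the cost.

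Deciding whether *some* infinite feasible trajectory exists is the termination problem for linear constraint loops. It was solved in dimension two in [8], and recently in all dimensions [19], [20]; see also [21]. In that problem the initial state is free and there is no cost. Our Lemma 3 produces one special feasible trajectory and is a statement of this kind; we do not claim it as new. Our concern is to approximate a *prescribed* trajectory and its cost, without violating any constraint.

Without inequality constraints, the density of exponential polynomial solutions is a simple case of Malgrange's approximation theorem [10]. To preserve inequalities we combine several classical tools: linear programming over fields of functions [9], Pringsheim's argument on series with nonnegative coefficients, Bochner-Fejér summation, and a dyadic frequency decomposition with a commutator estimate.

## III. Proofs of the Main Results

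### A. A Standard Form

Introduce a budget $c_k\ge0$ with $c_{k+1}=c_k-\gamma_k$ and $\gamma_k\ge g_0(x_k,u_k)$. Introduce also $q_k=q(x_k,u_k)$, and a variable with $\sigma_{k+1}=\sigma_k$ that multiplies all constant terms. Add slack variables, and write each free variable as a difference of nonnegative ones. We obtain a system
$$R_0w_k+R_1w_{k+1}=0,\qquad k=0,1,\ldots,\tag{5}$$
with $w_k\in\mathbb R^p$, $w_k\ge0$, and $R_1w_k=(x_k,c_k,\sigma_k,0)$. Let $Q$ index the components that represent $q_k$.

A *solution* is any sequence that satisfies Eq. (5). It is *admissible* if it is nonnegative and its components $w_i=\{w_{i,k}\}_k$ with $i\in Q$ are square summable. An admissible solution with $\sigma_0=1$ yields a trajectory of cost at most
$$c(w)=c_0+\sum_k\|q_k\|^2,$$
and every trajectory of finite cost arises in this way with equality. Convergence of admissible solutions will mean convergence of every entry, together with $\ell^2$ convergence of the components in $Q$. Most of our work goes into the following result.

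**Proposition 4.** For any matrices $R_0,R_1$ and any index set $Q$, the rational admissible solutions are dense in the set of admissible solutions.

Let $W(z)=\sum_kw_kz^k$ and $R(z)=zR_0+R_1$, so that Eq. (5) reads
$$R(z)W(z)=R_1w_0.\tag{6}$$
Let $L$ be the kernel of $R$ in $\mathbb R(z)^p$. Shifts of solutions are solutions, and so are the following sequences:

- $F(z_0)z_0^{-k}$, where $F\in L$ and $z_0\ne0$ is not a pole of $F$.
- The *pole part* $-\operatorname{Res}_{z_0}z^{-k-1}V(z)$, where $V$ is meromorphic and $RV$ is analytic at $z_0\neq0$. It is a rational sequence.
- The Laurent coefficients of index $k\ge0$ of a function $V$ that satisfies $RV=0$ in an annulus centered at zero.

We order functions by their sign just to the right or left of a point $\rho$ ("at $\rho^+$" or "at $\rho^-$"), or for large $z$ ("at $\infty$"). Linear programming duality and the theorems of the alternative hold over any ordered field.

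### B. Proof of Prop. 2(a)

Since $J_N$ is the optimal $N$-stage cost, it increases with $N$ and is at most $J^*$. It thus suffices to prove the following claim.

*If $x^N\to x$ and $J_N(x^N)\to\beta<\infty$ along a sequence $N\to\infty$, then some trajectory from $x$ has cost at most $\beta$.*

Nearly optimal $N$-stage trajectories give sequences $w^N\ge0$ that satisfy Eq. (5) for $k<N$. Along a subsequence, $R_1w_0^N$ converges to some $b$ and the entries of the components in $Q$ converge. By Fatou's lemma the limits satisfy $c_0+\sum_k\|q_k\|^2\le\beta$.

Apply Tucker's complementarity theorem at $0^+$ to $\{F\in L\mid F_Q=0\}$. It splits the indices outside $Q$ into sets $I_0$ and $I_1$, and gives two polynomial vectors:

- $G\in L$, positive on $I_1$ and zero on $I_0\cup Q$;
- $f=\phi R$, with $\phi$ a polynomial row vector, positive on $I_0$ and zero on $I_1$.

Let $n_i$ be the order at zero of $f_i$ for $i\in I_0$, and of $G_i$ for $i\in I_1$. We have $fW^N\equiv\phi R_1w_0^N$ modulo $z^N$. The coefficient of $z^k$ expresses a positive combination of the entries $w^N_{i,k-n_i}$, $i\in I_0$, through earlier entries and bounded quantities. By induction on $k$, all entries of the components in $I_0$ are bounded, so we may assume that they converge too.

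Now seek a solution with $R_1w_0=b$ whose components in $I_0\cup Q$ are the limits just obtained. Require also that $w_k\ge0$ for $k\le\max_in_i$. This is possible over every finite horizon, because linear images of polyhedra are closed.

The solutions of the *equations* over increasing horizons project, on any fixed initial segment, to a decreasing sequence of affine spaces. Such a sequence stabilizes, and every point of the stable space extends to the infinite horizon. Hence the desired solution exists.

Finally, add $\theta_jz^jG$ to its generating function for $j=0,1,\ldots$. Choose $\theta_j$ large enough to make the entries $(i,j+n_i)$, $i\in I_1$, nonnegative. Later additions do not alter these entries. The result is admissible and has the same $b$ and the same components in $Q$. ∎

### C. Growth Rates and Majorants

Fix an admissible $w$, and let $\rho_i\in[0,\infty]$ be the radius of convergence of $W_i$. Note that $\rho_i\ge1$ for $i\in Q$.

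Relative to a given finite $\rho$, call component $i$ *slow* if $\rho_i>\rho$. Let $L^\rho$ be the set of $F\in L$ whose slow components vanish. For $\rho_i=\rho$, define the one-sided Taylor coefficients
$$a_{i,\ell}=\sum_k\binom k\ell w_{i,k}\rho^{k-\ell}\in[0,\infty].$$
Let $E$ be the set of $i$ with $\rho_i=\rho$ for which all of them are finite.

**Lemma 1.**

(a) For $0\le\rho<\infty$, some polynomial $F\in L^\rho$ is positive at $\rho^+$ on $E$.

(b) Some $F\in L$ vanishes on the components for which $W_i$ is a polynomial, and is positive at $\infty$ on the other components with $\rho_i=\infty$.

*Proof:* (a) Otherwise, Gordan's theorem and Eq. (6) give a nonempty set $E'\subset E$ and polynomials $f_i$, positive at $\rho^+$, such that $\sum_{i\in E'}f_iW_i$ is analytic at $\rho$. Let $n_i$ be the order of $f_i$ at $\rho$, and put $b_\ell=\sum_{i\in E'}a_{i,\ell-n_i}$. Comparing Taylor coefficients gives
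$$b_\ell\le C(b_{\ell-1}+\cdots+b_{\ell-j})+C^{\ell+1}$$
for fixed $C$ and $j$. Thus $b_\ell$ grows at most geometrically. By Tonelli's theorem, $W_i(\rho+s)=\sum_\ell a_{i,\ell}s^\ell$ is finite for $i\in E'$ and small $s>0$. This contradicts $\rho_i=\rho$.

(b) Otherwise, the same alternative shows that some entire nonpolynomial $W_i$ is bounded by a rational function for large positive $z$. This is impossible, since its coefficients are nonnegative. ∎

When working at a radius $\rho\in(0,\infty)$, we *normalize*. We replace $w_k$ by $\rho^kw_k$ and $R_0$ by $\rho R_0$, so that the radius becomes 1. We take $Q$ to be empty unless the radius was already 1. Write $t=1-z$ and $S=\{i\mid\rho_i=1\}$.

Suppose that $a_{i,\ell}<\infty$ for $\ell<\ell_i$. Let $P_i$ be the Taylor polynomial of $W_i$ at 1 of degree less than $\ell_i$, and put
$$\omega_i(V)=\frac{V_i-P_i}{(z-1)^{\ell_i}}.$$
By Taylor's formula, $\omega_i(W)\ge W_i^{(\ell_i)}(z)/\ell_i!\ge0$, and $\omega_i(W)$ increases to $a_{i,\ell_i}$ as $z\uparrow1$. Moreover, $\omega_i(W)=o(1/t)$ if $\ell_i\ge1$.

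The next lemma assigns an exponent $d_i$ to the components, and constructs rational solutions of matching size.

**Lemma 2.** At a normalized radius there are a partition $S=K\cup K'$, with $Q\cap S\subset K$, and numbers $d_i\in\frac12\mathbb Z$, $i\in K$, with $d_i\le\frac12$ for $i\in Q\cap S$, for which the following hold. Call $i$ *principal* if $d_i$ is a positive integer. Let $\ell_i$ be the least nonnegative integer with $\ell_i+d_i>0$.

(a) Some $\Gamma\in L^1$ is positive at $1^-$ on $K'$ and zero on $K$.

(b) For $i\in K$, we have $a_{i,\ell}<\infty$ for $\ell<\ell_i$, and $\omega_i(W)=O(t^{-d_i-\ell_i})$. Here $O$ may be replaced by $o$ unless $i$ is principal.

(c) For all large $N$ there is a rational solution $v^N$, zero on the slow components, with $v^N_{i,k}\ge\beta^N_{i,k}$ for $i\in K$, where
$$\beta^N_{i,k}=\begin{cases}(k+1)^{d_i-1}&\text{if $i$ is principal,}\\ N^{d_i-1}e^{-k/N}&\text{if }d_i<1,\\ 1+N^{1/2}k^{d_i-3/2}\,\mathbf 1_{\{k\ge N/2\}}&\text{otherwise.}\end{cases}$$
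Moreover, $\|v^N_k\|\le C(k+1)^C$, and $\|v_i^N\|_2\le C$ for $i\in Q$, with $C$ independent of $N$.

*Proof:* For $i\in S\setminus E$, let $\ell_i$ be the first index with $a_{i,\ell_i}=\infty$. Take a positive integer $a$ larger than all these indices, and take $F$ from Lemma 1(a). For $i\in E$, let $\ell_i$ be $a$ plus the order of $F_i$ at 1. Then
$$\tilde W=W+(z-1)^at^{-1/2}F$$
satisfies Eq. (6), and $\omega_i(\tilde W)\to\infty$ for every $i\in S$.

Work at $1^-$, over the field of real meromorphic germs at 1 with $t^{1/2}$ adjoined. For a real $\eta>0$, consider the constraints
$$\begin{gathered}RV=R_1w_0,\qquad V_j=W_j\ \ (j\text{ slow}),\qquad\omega_i(V)\ge0\ \ (i\in S),\\ \omega_i(V)\le\eta t^{-1}\ \ (i\in S,\ \ell_i\ge1),\qquad\omega_i(V)\le\eta t^{-1/2}\ \ (i\in Q\cap S,\ \ell_i=0).\end{gathered}\tag{7}$$
Both $W$ and $\tilde W$ satisfy the inequalities for $z$ near 1; the last one follows from square summability and the Cauchy-Schwarz inequality.

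The coefficient matrix of (7) has entries in $\mathbb R(z)$, and the components with $\rho_j<1$ are free variables. Dual certificates therefore have coefficients in $\mathbb R(z)$ and do not involve those components, so they apply to $W(z)$ and $\tilde W(z)$. It follows that (7) is feasible. It also follows that any upper bound for $\omega_i$ on its feasible set holds for $\omega_i(W)$ and $\omega_i(\tilde W)$ near 1.

Let $K'$ consist of the $i\in S$ for which $\omega_i$ is unbounded on this set. A sum of recession directions gives (a).

For each $i\in K$, take a basic solution that maximizes $\omega_i$. There are finitely many bases, so we can use the same ones along a sequence $\eta\downarrow0$. A basic solution is linear in the right-hand side. Averaging over $i\in K$, we obtain for these $\eta$ feasible points
$$V(\eta)=V^0+\eta\big(t^{-1/2}G+t^{-1}H\big).$$
Here $V^0$ is meromorphic and satisfies the equations in (7), and $G,H\in L^1$. Both $\omega_i(W)$ and $\omega_i(\tilde W)$ are at most $p\,\omega_i(V(\eta))$.

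Put $\bar G_i=G_i/(z-1)^{\ell_i}$ and $\bar H_i=H_i/(z-1)^{\ell_i}$. Let $e_i$ be the largest pole order among $\omega_i(V^0)$, $t^{-1/2}\bar G_i$, and $t^{-1}\bar H_i$. After discarding finitely many $\eta$, the function $\omega_i(V(\eta))$ is asymptotic to a positive multiple of $t^{-e_i}$. Comparison with $\tilde W$ gives $e_i>0$, and (7) gives $e_i\le1$ when $\ell_i\ge1$.

Set $d_i=e_i-\ell_i$. This agrees with the definition of $\ell_i$ in the statement, and $d_i\le\frac12$ on $Q\cap S$. There are two cases.

- If $e_i$ is not an integer, then $\bar G_i$ is asymptotic to a positive multiple of $t^{1/2-e_i}$. Both $\omega_i(V^0)$ and $t^{-1}\bar H_i$ are $O(t^{1/2-e_i})$.
- If $e_i$ is an integer, then $\bar G_i$ and $\bar H_i$ are $O(t^{1-e_i})$. If in addition $\ell_i\ge1$, letting $\eta\downarrow0$ in (7) shows that $\omega_i(V^0)=O(1)$ and $\bar H_i(1)>0$.

In the first case the leading coefficient of $\omega_i(V(\eta))$ is proportional to $\eta$, so $\omega_i(W)=o(t^{-e_i})$. In the second case, with $\ell_i\ge1$, this estimate is already known. Thus (b) holds.

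For (c), fix one $\eta$. Let $v$ be the pole part at 1 of $V^0+\eta t^{-1}H+C_0G$, with $C_0$ large. It vanishes on the slow components and on those with $d_i<1$. For $d_i\ge1$, it is a polynomial in $k$ of degree $\lfloor d_i\rfloor-1$ with positive leading coefficient. After a shift and a scaling, $v_{i,k}\ge(k+1)^{\lfloor d_i\rfloor-1}$ for these $i$.

Let $\tilde v^N$ be the sum of the pole parts at 1 and at $z_N=1+1/N$ of
$$\frac{N^{1/2}G+NH}{1+Nt}.$$
If $d_i<1$, only the second pole contributes. The two cases above show that $\tilde v^N_{i,k}$ then lies between two fixed positive multiples of $N^{d_i-1}z_N^{-k}$. This gives both the lower bound and the $\ell^2$ bound.

For the other components, let $b_{j,k}$ be the coefficients of $t^{-j}/(1+Nt)$. Since $b_{0,k}=z_N^{-k}/(N+1)$ is a probability distribution,
$$0\le b_{j,k}\le C(k+1)^j/N,\qquad\text{and}\qquad b_{j,k}\ge k^{j-1}/C\quad\text{if }j\ge1,\ k\ge N/2.$$
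The first bound gives polynomial growth of all components, uniformly in $N$. For $d_i\ge1$, it also shows that every contribution to $\tilde v^N_{i,k}$ is $O((k+1)^{\lfloor d_i\rfloor-1})$, with one exception. When $d_i$ is not an integer, the leading term of $G_i$ contributes a positive multiple of $N^{1/2}b_{\lfloor d_i\rfloor,k}$. Thus $v^N=C_1(\tilde v^N+C_2v)$ has the required properties for large fixed $C_1,C_2$. ∎

**Lemma 3.** For every $r>0$ there is a rational admissible solution $v$ such that $v_i=0$ if $\rho_i\ge r$, and $v_{i,k}\ge r^{-k}$ for all $k$ if $\rho_i<r$.

*Proof:* Enclose the distinct radii $\rho<r$ in small disjoint intervals $[z',z'']\subset[0,r)$. Arrange that none of them contains 1 unless its radius is 1.

For $\rho=0$, take the solution $F(z'')(z'')^{-k}$ from Lemma 1(a). For $\rho>0$, undo the normalization in Lemma 2 and take $v^N_k+\Gamma(z')(z')^{-k}$, with $N$ large.

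The solution attached to $\rho$ vanishes on the components of larger radius. On those of radius $\rho$, it is eventually at least a positive multiple of $(z'')^{-k}$. For $\rho>0$, all its components are $O((z')^{-k})$. In the sum of these solutions, each component is therefore dominated by the solution attached to its own radius. The components in $Q$ are square summable. A shift and a scaling finish the proof. ∎

The next lemma ignores signs.

**Lemma 4.** Let $y$ be a solution whose components in a set $T$ are rational, and let $T'$ be disjoint from $T$. There are solutions $s$ with $s_T=0$ such that $(y+s)_{T'}$ is rational. They can be chosen to satisfy either of the following:

(a) $s_k=0$ for $k<N$, for any given $N$.

(b) $\sup_k\|s_k\|r^k$ is arbitrarily small, provided that the components of $y$ in $T'$ have radii greater than $r$.

*Proof:* Let $Y$ be the generating function of $y$. The system $RV=R_1y_0$, $V_T=Y_T$ is solvable in formal Laurent series, so it has a solution $V$ over $\mathbb R(z)$.

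Let $L_T=\{F\in L\mid F_T=0\}$. Choose a rational matrix $M$, with columns in $L_T$, such that $(MU)_{T'}=U$ whenever $U$ satisfies the linear equations that define the projection of $L_T$ on $T'$. This applies to $U=(Y-V)_{T'}$.

Let $U^N$ be a truncation of the Laurent series of $U$, and let $s$ consist of the coefficients of $M(U^N-U)$. On $T'$ we have $Y+M(U^N-U)=V+MU^N$, which is rational. For (a), use formal series at zero. For (b), use Laurent series on a pole-free circle of radius slightly greater than $r$. ∎

### D. Approximation at One Radius

We now replace the components in $K$ by rational ones while preserving their signs. We construct a rational solution with nearly nonnegative tails, and pass gradually from $w$ to it. The majorants of Lemma 2 absorb the error of this transition.

**Lemma 5.** Suppose that, at a normalized radius, the slow components of $w$ are rational. For every $r\in(0,1)$ and $\epsilon>0$ there is a solution $s$, zero on the slow components, such that $w_i+s_i$ is rational and nonnegative for $i\in K$, and
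$$\|s_k\|\le\epsilon r^{-k}\ \text{ for all }k,\qquad\|s_i\|_2\le\epsilon\ \text{ for }i\in Q.$$

*Proof:* We may assume that $r$ is close to 1 and $\epsilon<1$. It suffices to obtain the bounds up to a factor independent of $\epsilon$.

*Step 1: Weighted projections.* Let $L_K$ be the projection of $L^1$ on $K$, with scalars extended to $\mathbb C(z)$. Let $M$ be a real lifting matrix from $L_K$ to $L^1$, as in Lemma 4. Let $V^*$ be the $K$-part of a rational solution of Eq. (6) that agrees with $W$ on the slow components. If $L_K=\{0\}$, then $W_K=V^*$ and we take $s=0$.

Otherwise, take a polynomial matrix whose columns form a basis of $L_K$. For each nonzero maximal minor $\Delta_I$, $I\subset K$, let $\Pi^I$ map a vector to the element of $L_K$ that agrees with it on $I$. By Cramer's rule, the nonzero entries of $\Pi^I$ are
$$\Pi^I_{ij}=\pm\Delta_{(I\setminus\{j\})\cup\{i\}}/\Delta_I,\qquad j\in I.$$
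Every $\Pi^I$ fixes $W_K-V^*$.

Let $Z$ consist of 1 and the points of the unit circle that are zeros of some $\Delta_I$ or poles of $V^*$. Given a point $\zeta$ of the circle, weights $\alpha_i>0$, and $\Lambda\ge1$, choose $I$ to maximize $\Lambda^{-\operatorname{ord}_\zeta\Delta_I}/\prod_{j\in I}\alpha_j$. Comparing $I$ with its single exchanges shows that the orders $\nu_{ij}=\operatorname{ord}_\zeta\Pi^I_{ij}$ of the nonzero entries satisfy
$$\Lambda^{-\nu_{ij}}\le\alpha_i/\alpha_j.\tag{8}$$

All poles that occur below lie on the unit circle or in a fixed finite set. We use Laurent expansions in a thin annulus just inside the circle, so sequences are now indexed by $\mathbb Z$. The letter $c$ denotes positive constants that depend only on that finite set.

*Step 2: A rational reference solution.* By Lemma 2(b) and a diagonal argument, there is a sequence $t_n\downarrow0$ along which the limits
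$$c_i(\zeta)=\lim_nt_n^{d_i}W_i\big(\zeta(1-t_n)\big)$$
exist, for all principal $i$ and all $\zeta$ in the group generated by $Z$. These limits are uniformly bounded.

Near such a $\zeta$, write $t=1-z/\zeta$. Let $P_i^\zeta=c_i(\zeta)t^{-d_i}$ if $i$ is principal. Otherwise, let $P_i^\zeta$ be the Taylor polynomial of $W_i$ at $\zeta$ of degree less than $\ell_i$. Since $w\ge0$, radial Taylor remainders at $\zeta$ are dominated by those at 1. Hence $W_i-P_i^\zeta=o(t^{-d_i})$ along $t_n$.

Choose $I$ as in Eq. (8), with $\Lambda=2$ and $\alpha_i=2^{d_i}$, so that $\Pi^I_{ij}=O(t^{d_j-d_i})$. Put
$$V^\zeta=V^*+\Pi^I(P^\zeta-V^*).$$
Then $W_K-V^\zeta=\Pi^I(W_K-P^\zeta)$. It follows that the rational function $V_i^\zeta-P_i^\zeta$ has order greater than $-d_i$ at $\zeta$, for every $i\in K$.

Take a large box $\Phi$ in the finitely generated abelian group generated by $Z$, so that
$$\kappa(\zeta)=|\Phi\cap\zeta\Phi|/|\Phi|$$
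is at least $1-\epsilon$ on $Z$. Let $Z'$ be the support of $\kappa$. For $\zeta\in Z'\setminus Z$, replace $V^\zeta$ by $\kappa(\zeta)V^\zeta+(1-\kappa(\zeta))V^*$, recalling that $V^*$ is regular there.

By the Chinese remainder theorem there are polynomials $\psi_\zeta$, $\zeta\in Z'$, with sum 1, each vanishing to high order at the other points of $Z'$. Define $\bar V=\sum_\zeta\psi_\zeta V^\zeta$. Its coefficients $\bar v_k$ decay like $e^{-c|k|}$ as $k\to-\infty$. As $k\to+\infty$, they behave as follows:

- If $d_i<1$, then $\bar v_{i,k}=O(e^{-ck})$.
- If $d_i\ge3/2$ is not an integer, then $\bar v_{i,k}=O(k^{d_i-3/2})$.
- If $i$ is principal, then
$$\bar v_{i,k}=\frac{k^{d_i-1}}{(d_i-1)!}\Big(\sum_{\zeta\in Z'}\kappa(\zeta)c_i(\zeta)\zeta^{-k}+O(\epsilon)+o(1)\Big).$$

In the last case, the constant in $O(\epsilon)$ does not depend on $\epsilon$. The sum is nonnegative, because it equals
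$$\lim_nt_n^{d_i}\sum_mw_{i,m}(1-t_n)^m\,\frac1{|\Phi|}\Big|\sum_{\zeta\in\Phi}\zeta^{m-k}\Big|^2.$$
Thus, for principal $i$ and large $k$,
$$\operatorname{Re}\bar v_{i,k}\ge-C_0\epsilon k^{d_i-1},\tag{9}$$
with $C_0$ independent of $\epsilon$.

Let $Y=W_K-\bar V$, with coefficients $y_k$. Every $\Pi^I$ fixes $Y$. Lemma 2(b) and the bound $\omega_i(W)\ge W_i^{(\ell_i)}/\ell_i!$ give
$$\sum_{k\le N}|k|^{\ell_i}|y_{i,k}|=O(N^{d_i+\ell_i}),\tag{10}$$
with $o$ in place of $O$ unless $i$ is principal. For $0\le a<\ell_i$ and $\zeta\in Z$, we also have
$$\sum_kk^a\zeta^ky_{i,k}=0,\qquad\sum_{k\ge N}(k/N)^a|y_{i,k}|=o(N^{d_i}).\tag{11}$$
The equality holds because the Taylor polynomials match at $\zeta$. For integer $d_i$, the estimate follows from the finiteness of the moment of order $\ell_i-1=-d_i$. For other $d_i$, it follows by summing Eq. (10) over dyadic blocks.

*Step 3: Cutting off $Y$.* Let $\chi_k$ equal 1 for $k\le N$, equal 0 for $k\ge2N$, and be linear in between. Fix $\eta\in(0,1)$. Put $\alpha_i=N^{d_i-1}$ for principal $i$, and $\alpha_i=\eta N^{d_i-1}$ otherwise. For all large $N$, we will construct a rational $\hat Y\in L_K$ such that
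$$|\hat y_{i,k}-\chi_ky_{i,k}|\le\begin{cases}e^{-c(N-k)}&\text{if }k\le N/2,\\ C\alpha_i&\text{if }N/2<k\le3N,\\ C\alpha_i(k/N)^{d_i-3/2}&\text{if }k>3N,\ d_i\ge3/2,\\ e^{-ck}&\text{if }k>3N,\ d_i<3/2.\end{cases}\tag{12}$$
In this step $C$ may depend on $\epsilon$, but not on $\eta$ or $N$.

Let $\mu$ exceed all the orders $|\nu_{ij}|$. For $\Lambda=1,2,4,\ldots$, define the polynomials
$$b_\Lambda(z)=\left(\frac{1-z^\Lambda}{\Lambda(1-z)}\right)^{\mu+1},\qquad h_\Lambda=1-(1-b_\Lambda)^\mu.$$
Then $h_1=1$, and $1-h_\Lambda$ is divisible by $(1-z)^\mu$. Also, $h_\Lambda$ has degree $O(\Lambda)$, and the $\ell^1$ norm of its coefficients is bounded.

Since $b_\Lambda$ is a factor of $h_\Lambda$, the coefficients of $(1-z)^\nu h_\Lambda$ are $O(\Lambda^{-\nu-1})$ for $0\le\nu\le\mu$. By repeated summation, the same bound holds for the polynomial $(1-z)^\nu(h_\Lambda-h_{2\Lambda})$ whenever $|\nu|\le\mu$.

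Let $\Lambda_*$ be the largest $\Lambda$ with $\deg h_\Lambda+\mu\le N/8$. Let $I(\zeta,\Lambda)$ be given by Eq. (8). Using now a polynomial partition of unity $\psi_\zeta$ for $Z$, vanishing to order $\mu$, define
$$\Pi'=\sum_{\zeta\in Z}\sum_{\Lambda<\Lambda_*}\psi_\zeta\,(h_\Lambda-h_{2\Lambda})(z/\zeta)\,\Pi^{I(\zeta,\Lambda)},$$
$$\Pi''=\sum_{\zeta\in Z}\psi_\zeta\,h_{\Lambda_*}(z/\zeta)\,\Pi^{I(\zeta,\Lambda_*)}.$$
Both have range in $L_K$. Moreover, $\Pi''Y=hY$ and $\Pi'Y=(1-h)Y$, where $h=\sum_\zeta\psi_\zeta h_{\Lambda_*}(z/\zeta)$. The polynomial $h$ has degree at most $N/4$ and coefficients $O(1/N)$.

Each $\psi_\zeta\Pi^I_{ij}$ is $(1-z/\zeta)^{\nu_{ij}}$ times a rational function from a fixed finite list, with no poles on the circle. The coefficients of these functions decay exponentially in both directions. By Eq. (8), the term of scale $\Lambda$ in $\Pi'_{ij}$ therefore has coefficients at most $C\alpha_i/(\Lambda\alpha_j)$. They decay exponentially outside an interval $[0,C\Lambda]\cap[0,N/8]$. Summing over the scales gives
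$$|k|\,|\Pi'_{ij,k}|\le C\,\frac{\alpha_i}{\alpha_j}\,e^{-c\operatorname{dist}(k,[0,N/8])}.\tag{13}$$
In the same way,
$$|\Pi''_{ij,k}|\le\frac{C\alpha_i}{N\alpha_j}\quad\text{for }|k|\le4N,\tag{14}$$
and these coefficients decay exponentially for $k<0$, up to a factor polynomial in $N$.

For $k\ge N$, the $\zeta$-term of $\Pi''_{ij,k}$ equals $\zeta^{-k}P(k)+O(e^{-ck})$. Here $P$ is a polynomial of degree less than $-\nu_{ij}$, and it is zero if $\nu_{ij}\ge0$. Convolving the coefficients of $(1-z/\zeta)^{\nu_{ij}}$ with those of the other factors shows that
$$|P^{(a)}(k)|\le Ck^{-\nu_{ij}-1-a},\qquad k\ge N.\tag{15}$$
Since $\Lambda_*$ is comparable to $N$, Eq. (8) gives, for large $N$,
$$N^{-\nu_{ij}}\le C\alpha_i/\alpha_j,\qquad-\nu_{ij}\le d_i-d_j.\tag{16}$$

Next we modify $\chi y$ on $[N,2N]$ to obtain a sequence $\tilde y$ that satisfies the equalities in Eq. (11). The Gram matrix of the functions $(k/N)^a\zeta^k$ on this interval, divided by $N$, converges to an invertible block diagonal matrix. By the estimate in Eq. (11), component $j$ thus needs to be changed by only $o(N^{d_j-1})$ in each entry. This is at most $\alpha_j$ for large $N$. Define
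$$\hat y=\Pi'*(\chi y)+\Pi''*\tilde y.$$
Its generating function is rational and lies in $L_K$. We verify Eq. (12) in the three ranges of $k$.

For $k\le N/2$, write $\hat y-y=\Pi'*((\chi-1)y)+\Pi''*(\tilde y-y)$. Both inputs are supported on $m\ge N$ and grow at most polynomially. Only kernel coefficients of index at most $-N/2$ occur, and the first bound follows.

For $N/2<k\le3N$, we have
$$\hat y_k-\chi_ky_k=\sum_m\Pi'_{k-m}(\chi_m-\chi_k)y_m+\big(\Pi''*(\tilde y-y)\big)_k+(1-\chi_k)(h*y)_k.$$
Input indices outside $[N/4,4N]$ contribute exponentially small amounts. On that interval, Eq. (10) gives $\sum_m|y_{j,m}|\le CN\alpha_j$. Since $|\chi_m-\chi_k|\le|k-m|/N$, Eq. (13) bounds component $i$ of the first term by $C\alpha_i$. Eq. (14) and the bound on $h$ do the same for the other two terms.

For $k>3N$, everything is $O(e^{-ck})$ except the sums
$$\zeta^{-k}\sum_{m\le2N}P(k-m)\zeta^m\tilde y_{j,m}.$$
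Expand $P(k-m)$ in powers of $m$. The terms of degree less than $\ell_j$ cancel, by the choice of $\tilde y$. Put $\theta=-\nu_{ij}-1-\ell_j$. If $\theta<0$, the sum vanishes. Otherwise, by Eqs. (10), (15), and (16), it is at most
$$Ck^\theta N^{\ell_j+1}\alpha_j\le C\alpha_i(k/N)^\theta.$$
Finally, $\theta\le d_i-1-(d_j+\ell_j)\le d_i-3/2$. This proves Eq. (12).

*Step 4: Restoring nonnegativity.* Let $s^N$ be the real part of the coefficients of index $k\ge0$ of $M(\hat Y-Y)$. This is a solution that vanishes on the slow components. By Eq. (12), $\hat Y-Y\to0$ uniformly on $|z|=r$, provided that $e^cr>1$. Hence $\sup_k\|s^N_k\|r^k\to0$. On $K$, the sequence $w+s^N$ is rational and equals
$$\chi w+(1-\chi)\operatorname{Re}\bar v+\operatorname{Re}(\hat y-\chi y).$$

If $i$ is not principal, the last two terms are at most $C\eta\beta^N_{i,k}$ in absolute value for large $N$. Choose $\eta$ so that $C\eta\le\epsilon$.

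If $i$ is principal, Eqs. (9) and (12) bound the expression from below by
$$-(k+1)^{d_i-1}\Big(C_0\epsilon+C(N/k)^{1/2}\mathbf 1_{\{k\ge N/2\}}+o(1)\Big),$$
where $o(1)$ is uniform in $k$ as $N\to\infty$. Average over the $n_0$ scales $N_a=2^aN$, $a=1,\ldots,n_0$. By summing a geometric series, the middle term becomes at most $C/n_0$. Choose $n_0$ so that this is at most $\epsilon$.

For large $N$, the solution
$$s=\frac1{n_0}\sum_{a=1}^{n_0}\Big(s^{N_a}+(C_0+2)\epsilon\,v^{N_a}\Big)$$
therefore makes $w+s$ rational and nonnegative on $K$. By Lemma 2(c), $\sup_k\|s_k\|r^k=O(\epsilon)$.

For $i\in Q\cap S$, we have $\|(1-\chi)y_i\|_2\to0$. The norms of $\beta_i^N$ and $v_i^N$ are bounded, because $d_i\le\frac12$. Thus $\|s_i\|_2=O(\epsilon)$ as well. ∎

### E. Proofs of Props. 4, 1, and 2(b)

**Proof of Prop. 4:** Say that an admissible solution has *type* $j$ if, for some $r>0$, every component with $\rho_i\ge r$ is rational and at most $j$ components have $\rho_i<r$. A solution of type 0 is rational.

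We first approximate an arbitrary admissible $w$ by solutions that have a type. Let $T$ be its set of polynomial components, and $T'$ its set of other entire components. Take $F$ from Lemma 1(b). Choose $r>1$, larger than all finite radii, such that $F(r)$ is defined and positive on $T'$.

Lemma 4(b) makes the components in $T'$ rational, with a change of at most $\epsilon r^{-k}$. To restore nonnegativity, add
$$C\epsilon\big(F(r)r^{-k}+C'v_k\big),$$
where $v$ is given by Lemma 3 and $C,C'$ are large constants independent of $\epsilon$. The result has a type, and it converges to $w$ as $\epsilon\downarrow0$.

It remains to approximate a solution $w$ of type $j\ge1$ by solutions of type $j-1$. We may assume that some radius lies below its threshold. Let $\rho$ be the largest such radius.

Suppose that $\rho>0$. Choose $r<\rho$ close to $\rho$, larger than all smaller radii, and larger than 1 if $\rho>1$. Apply Lemma 5 with a radius between $r$ and $\rho$. Then apply Lemma 4(b) with $T'=K'$, and with $T$ consisting of $K$ and the slow components.

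All components that originally had radius $\rho$ are now rational, and those in $K$ are nonnegative. The total change is at most $\epsilon r^{-k}$. Add
$$C\epsilon\big(\Gamma(r)r^{-k}+C'v_k\big),$$
with $\Gamma$ from Lemma 2(a) in the original scaling, and $v$ from Lemma 3. This restores nonnegativity, and does not affect $K$ or the slow components.

The components that had radius at least $\rho$ are rational and have radius at least $r$. The others still have radius less than $r$. So the type is $j-1$.

The components in $Q$ converge in $\ell^2$ as $\epsilon\downarrow0$. For $\rho>1$ this follows from $r>1$, for $\rho=1$ it follows from Lemma 5, and for $\rho<1$ they are unchanged.

Suppose finally that $\rho=0$. Lemma 4(a) makes all components rational, without changing the slow components or the first $N$ entries. The new entries are bounded in absolute value by a geometric sequence. Take $F$ from Lemma 1(a), with $N/2$ exceeding by at least one the orders at zero of its nonzero entries. Add $z^{N/2}F(z)z^{-k}$. For small $z>0$ this restores nonnegativity, and its entries with $k<N/2$ tend to zero with $z$. Since $N$ is arbitrary, the proof is complete. ∎

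**Proof of Prop. 1:** Represent the trajectory by an admissible $w$ whose cost is $c(w)$. Approximate it by Prop. 4, and divide each approximation by its value of $\sigma_0$, which tends to 1. The resulting rational trajectories converge at each stage. The upper limit of their costs is at most $c(w)$, and the lower limit is at least $c(w)$ by Fatou's lemma. This proves (a).

We have $\hat J\ge J^*$, and $J^*$ is lower semicontinuous by Prop. 2(a). Hence (a) gives $\operatorname{cl}\hat J=J^*$. The function $\hat J$ is convex. A proper convex function agrees with its closure on the relative interior of its domain, and the two domains have the same relative interior ([14], Section 7). This proves (b). ∎

**Proof of Prop. 2(b):** By monotonicity and Prop. 2(a), $\liminf_kJ_k\ge J^*$. Along any rational trajectory of finite cost,
$$J_k(x_0)\le\sum_{j<k}g(x_j,u_j)+J_0(x_k),$$
so $\limsup_kJ_k\le\hat J$. Prop. 1(b) now gives the stated convergence.

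A solution $J\in\mathcal J$ of Eq. (3) generates a constant VI sequence, so $J^*\le J\le\hat J$. If $J$ is lower semicontinuous, then $J\le\operatorname{cl}\hat J=J^*$. ∎

### F. Proof of Prop. 3

We need a finite certificate of nonnegativity. Call a scalar sequence *certified* if, for some $k_0\ge1$, it is nonnegative for $k<k_0$, and for $k\ge k_0$ it is either zero or of the form
$$\lambda^kk^d\Big(\sum_a\Big|\sum_b\theta_{ab}\zeta_b^k\Big|^2+\delta+\operatorname{Re}\sum_b\xi_b\mu_b^kk^{n_b}\Big).\tag{17}$$
Here the sums are finite, $\lambda>0$, the numbers $d\ge0$ and $n_b\ge-d$ are integers, and
$$|\mu_b|(1+1/k_0)^{\max\{n_b,0\}}\le1,\qquad\sum_b|\xi_b|\,|\mu_b|^{k_0}k_0^{n_b}\le\delta.$$
The terms of the last sum in Eq. (17) are then nonincreasing in modulus. So a certified sequence is rational and nonnegative.

We claim that every rational admissible $w$ is a limit of admissible solutions with certified components. Let $v$ be the sum of the pole parts of $W$ at its positive poles.

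If $W_i$ is not a polynomial, the inequality $|W_i(z)|\le W_i(|z|)$ shows that $\rho_i$ is a pole of maximal order on its circle, with positive leading coefficient. After a shift, $v$ is therefore admissible, and for $\epsilon>0$,
$$(w+\epsilon v)_{i,k}=\rho_i^{-k}k^d\big(\Theta_k+o(1)\big).$$
Here $\Theta$ is a real trigonometric polynomial with positive lower limit. By almost periodicity, $\Theta\ge\delta$ for some $\delta>0$.

The Fourier coefficients $\vartheta(\zeta)$ of $\Theta-\delta$ form a positive definite function. With $\Phi$ and $\kappa$ as in Lemma 5, now for the frequencies of $\Theta$, the sum $\sum_\zeta\kappa(\zeta)\vartheta(\zeta)\zeta^k$ is the Hermitian form of the positive semidefinite matrix $[\vartheta(\zeta/\zeta')]/|\Phi|$. It is thus a sum of squared moduli. For large $\Phi$, its coefficients differ from those of $\Theta-\delta$ by less than $\delta/2$ in total. This gives the form (17) for large $k_0$, and proves the claim.

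Consider now the admissible solutions with $\sigma_0=1$ whose components are finite sums of certified sequences. Let $\mathcal E$ be the set of pairs $(x_0,\beta)$ such that $\beta\ge c(w)$ for one of them. This set is convex. By Prop. 4 and the claim, it is a dense subset of the epigraph of $J^*$. It therefore contains the relative interior of that epigraph, which is
$$\{(x,\beta)\mid x\in\operatorname{ri}X_f,\ \beta>J^*(x)\}.$$

Once the integer parameters of the certificates are fixed, membership in the corresponding part of $\mathcal E$ is a first-order statement over the reals. Indeed, identities between rational sequences of bounded order need to be checked at only finitely many indices. Square summability and bounds on sums of squares are expressed by a realization and a Lyapunov inequality. By Tarski's theorem [18], these statements can be decided, and algebraic witnesses can be computed.

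For (a), let $J_k$ be the VI sequence started from zero, whose values are given by convex quadratic programs. Enumerate $k$ together with the integer parameters, and test whether $(x,J_k(x)+\epsilon)$ belongs to the corresponding part of $\mathcal E$. By Prop. 2(a), some test succeeds. Return $J_k(x)$ and the witness.

For (b), the distances to the semialgebraic parts of $\mathcal E$ are computable upper bounds, and their infimum is the desired distance. The distances to the epigraphs of the $J_k$ are computable lower bounds. They converge to the desired distance by the claim proved in Section III-B. ∎

## IV. Discussion, Special Cases, and Extensions

### A. Constrained Linear-Quadratic Problems

Suppose that $g$ is a positive definite quadratic form restricted to a polyhedron. Then a rational trajectory of finite cost decays geometrically. Prop. 1 shows that such trajectories are nearly optimal from every state in $\operatorname{ri}X_f$, and Prop. 3 computes them. This holds however many state and control constraints are active at the origin, and whether or not $(A,B)$ is stabilizable.

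### B. Reachability of a Target Tube

Let $g$ be the indicator function of a polyhedron. Prop. 2(a) shows that the reachability algorithm of [2] converges to the maximal controlled invariant set, even when the polyhedron is unbounded.

The convex hull of the states visited by finitely many feasible trajectories is controlled invariant. Prop. 3(b) and its proof therefore give invariant inner approximations that satisfy the original constraints exactly. Their error on any bounded region can be certified and made arbitrarily small.

### C. Discounting and Policy Iteration

For a discount factor $\alpha\in(0,1)$, use the budget equation $\alpha c_{k+1}=c_k-\gamma_k$, and replace $w_k$ by $\alpha^{k/2}w_k$. The problem again takes the form (5), so Props. 1, 2(a), and 3 carry over.

When policy iteration is well-defined, its cost functions lie between $J^*$ and the VI iterates started from the cost of the initial policy (cf. [3]). If that cost belongs to $\mathcal J$, policy iteration therefore converges at the states covered by Prop. 2(b).

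### D. Limitations

Time invariance is essential in Prop. 2(a). Consider $x_{k+1}=x_k-1+u_k$ with $x_k\ge0$, and allow a nonzero control only at stage 0. Every finite horizon problem is then feasible, but the infinite horizon problem is not.

Prop. 3 does not decide whether a boundary point belongs to $X_f$. Already for $B=0$, that question contains the Positivity Problem for linear recurrence sequences [11]. Our proof also gives no bound on the order of the approximating trajectories or on the running time of the algorithms.

## V. Concluding Remarks

For linear systems with costs of the form (2), both hypotheses of the general theory can be dispensed with. VI converges from below without compactness, and rational trajectories take the place of terminating ones in the bound from above. The optimal cost is then computable throughout the relative interior of its domain, without any structural condition on the system or the constraints.

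The analysis depends on the convexity and time invariance of the set of feasible trajectories. It does not cover stochastic or minimax problems, or general convex constraints. It would also be useful to know how large the order of an $\epsilon$-optimal rational trajectory must be, and whether such trajectories can be found by convex optimization.
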